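\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\header}[1]{\vspace{1mm}\noindent\textbf{#1}.}

\title{Computing Data Importance Gradients for Retrieval-Augmented Models at Optimal Nonscalar Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The corpus of a retrieval-augmented model can be cleaned by learning one weight per data point, using gradients of the \textit{multilinear extension} of the model's utility. For an additive top-$K$ utility with $V$ possible values and a ranked corpus of size $M$, Lyu et al.\ compute such a gradient in $O(MK^2+MKV)$ operations per validation tuple. We determine the nonscalar complexity of this problem, up to a constant factor, for all $M$, all $K$ and every additive error $\epsilon\in[0,1]$. It is
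\[
\Theta(M\log\kappa),\qquad \kappa=2+\min\Big\{K,\ M-K,\ \frac{\log(1/\epsilon)}{\log M}\Big\}.
\]
Our algorithm is deterministic, accepts arbitrary weights and real utilities, and uses $O(M\log^2\kappa)$ operations in total. At any inverse-polynomial error it therefore runs in \textit{linear time for every $K$}, and it does so on a word RAM as well. The lower bound is unconditional and holds even if only one data point has nonzero utility. In the algebraic model, linear time is thus possible exactly when $\kappa$ is bounded.
\end{abstract}

\section{Introduction}

A retrieval-augmented language model answers a query with the help of the $K$ highest-ranked items of an external corpus. Wrong or noisy items lead to wrong answers, so it is useful to know which items to keep.

\header{Data importance learning} Lyu et al.~\cite{lyu} keep data point $d_i$ independently with probability $w_i$ and tune these weights on a validation set. Fix a validation tuple and number the corpus $d_1,\dots,d_M$ in its retrieval order. Let $u_i\in[0,1]$ be the utility of the answer generated from $d_i$. The \textit{additive utility}~\cite{jia} of a set $\mathcal S$ of indices and its \textit{multilinear extension}~\cite{owen} are
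\begin{equation}
U(\mathcal S)=\frac1K\sum_{i\in\operatorname{top}_K(\mathcal S)}u_i,
\qquad
\tilde U(w)=\sum_{\mathcal S}U(\mathcal S)\prod_{i\in\mathcal S}w_i\prod_{i\notin\mathcal S}(1-w_i),
\end{equation}
where $\operatorname{top}_K(\mathcal S)$ consists of the $\min\{K,|\mathcal S|\}$ smallest indices in $\mathcal S$. Every learning step needs all the derivatives $G_i=\partial\tilde U/\partial w_i$. The main result of~\cite{lyu} computes them in $O(MK^2+MKV)$ operations after ranking, provided that the $u_i$ take $V$ distinct values. If the weights are bounded away from zero and a constant error is allowed, the bound stated there is $O(K^2V)$.

\header{Earlier algorithms} Banzhaf and Shapley values depend on the gradient only at points with equal coordinates. For nearest-neighbor utilities they were studied by Jia et al.~\cite{jia} and, recently, by Zhang et al.~\cite{zhang} and Lyu and Peng~\cite{lyupeng}. Learning, however, makes the weights unequal. That case appears in probabilistic databases, where all top-$K$ membership probabilities are computed in $O(MK)$ operations~\cite{yi,lsd}. Reverse-mode differentiation~\cite{bs} turns this into an $O(MK)$ algorithm for the gradient. It is also well known that FFT product trees give a Poisson-binomial distribution in $O(M\log^2M)$ operations~\cite{belfore,biscarri}. We show in Section~\ref{sec:exact} that these classical tools yield the exact gradient in $O(M\log^2(2+K))$ operations, and we regard this as the bound to beat.

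\header{The role of precision} Exact computation faces a known obstacle: the $K$th elementary symmetric function needs $\Omega(M\log K)$ multiplications for $K\le M/2$~\cite{strassen,bs}. The degree argument behind this bound does not apply once an error is allowed, and gradient methods tolerate errors. We therefore ask how the cost depends on the precision. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We give an $\epsilon$-approximation algorithm in whose running time $K$ is replaced by $\log(1/\epsilon)/\log M$. For $\epsilon=M^{-c}$, with any constant $c$, it takes $O(M)$ time whatever $K$, $V$ and the weights are (Section~\ref{sec:approx}).
\item We prove that the resulting number of multiplications and comparisons is optimal for every triple $(M,K,\epsilon)$ (Section~\ref{sec:lower}).
\item We show that linear time needs only $O(\log M)$-bit arithmetic. Under the weight assumption of~\cite{lyu}, we reduce $O(K^2V)$ to $O(K)$, even for error $K^{-c}$ (Section~\ref{sec:conseq}).
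\end{itemize}

\section{Algorithms and Lower Bounds for Gradients}

Let $M\ge2$, $1\le K\le M$ and $0\le\epsilon\le1$. The \textit{gradient problem} is to compute, from $u,w\in[0,1]^M$, numbers $\hat G_1,\dots,\hat G_M$ with $|\hat G_i-G_i|\le\epsilon$ for all $i$. All bounds concern one validation tuple whose ranking is given. For $N$ tuples one averages the outputs, which preserves the error and multiplies the upper bounds by $N$.

\header{Cost model} Algorithms use real arithmetic and comparisons. \textit{Time} counts all operations. Our algorithms are given a few integers that depend only on $M,K,\epsilon$, and may use roots of unity of two-power order as constants. They use no floor function. The \textit{nonscalar cost} counts multiplications of two input-dependent numbers, divisions by input-dependent numbers, comparisons, and one unit for each number output. Linear operations are free in this measure. Lower bounds hold for algebraic computation trees with arbitrary real constants~\cite{bcs}. We write $\log$ for the binary logarithm.

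\begin{definition}{(\textbf{Effective Depth})}
Let $\ell=\log(1/\epsilon)/\log M$, with $\ell=\infty$ for $\epsilon=0$. The effective depth is $\kappa=2+\min\{K,M-K,\ell\}$.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
The gradient problem has a deterministic algorithm with time $O(M\log^2\kappa)$ and nonscalar cost $O(M\log\kappa)$. Every deterministic algorithm for it has worst-case nonscalar cost $\Omega(M\log\kappa)$. All implied constants are absolute.
\end{theorem}
\begin{proof}
We use Theorems~\ref{thm:exact}--\ref{thm:lower} below. Let $k=\min\{K,M-K\}$. If $\ell<\min\{k,M^{1/20}\}$, then $\kappa=2+\ell$ and Theorem~\ref{thm:approx} applies. Otherwise $\kappa=2+k$ or $\kappa\ge M^{1/20}$. In both cases $\log(2+k)=O(\log\kappa)$, so Theorem~\ref{thm:exact} suffices. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

Table~\ref{tab} illustrates the theorem.

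\begin{table}[t]
\centering
\caption{Cost of one gradient for $K=\lfloor\sqrt M\rfloor$. The exact algorithm of~\cite{lyu} takes $O(M^2+M^{3/2}V)$ time here. The constant $c$ is positive.}\label{tab}
\begin{tabular}{lll}
\toprule
Error $\epsilon$ & Our time & Optimal nonscalar cost\\
\midrule
$M^{-c}$ & $O(M)$ & $\Theta(M)$\\
$2^{-(\log M)^{1+c}}$ & $O(M(\log\log M)^2)$ & $\Theta(M\log\log M)$\\
$2^{-M^c}$ or $0$ & $O(M\log^2M)$ & $\Theta(M\log M)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Exact Gradient Calculation with Product Trees}\label{sec:exact}

The multilinear extension can be read off a product of $2\times2$ polynomial matrices. We multiply them in a balanced tree and differentiate the computation.

\begin{theorem}\label{thm:exact}
Let $r=2+\min\{K,M-K\}$. The exact gradient can be computed in time $O(M\log^2r)$ and nonscalar cost $O(M\log r)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

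\subsection{$\epsilon$-approximation Algorithm with Cost Independent of $K$}\label{sec:approx}

Lyu et al.~\cite{lyu} discard the points behind a boundary, since these rarely reach the top $K$. We add a second boundary, before which a sampled point almost always reaches the top $K$. The window between the boundaries may contain most of the corpus, but its total weight is at most about $\sqrt M$. It can thus be cut into about $M^{3/4}$ blocks, each a single point or of weight at most $M^{-1/4}$. In a light block, each further term of a Taylor expansion gains a power of $M$, so $O(1+\ell)$ terms suffice.

We combine the blocks, and account for the points before the window, in the Fourier domain. Here we borrow three ideas from the work of Diakonikolas, Kane and Stewart~\cite{dks} on learning Poisson-binomial distributions. Few frequencies matter, the logarithm of the transform expands in power sums, and the few parameters that spoil this expansion can be treated separately.

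\begin{theorem}\label{thm:approx}
If $\ell\le M^{1/20}$, the gradient problem can be solved in time $O(M\log^2(2+\ell))$ and nonscalar cost $O(M\log(2+\ell))$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:approx}.\end{proof}

\subsection{A Matching Lower Bound at Every Precision}\label{sec:lower}

We construct two corpora that share $\Theta(M)$ variable weights. A fixed linear combination of their gradients has $\kappa^{\Omega(M)}$ isolated real zeros. Each zero is enclosed by a surface on which the combination has norm at least $M^{-O(\kappa)}$. A sufficiently accurate algorithm must distinguish the zeros from these surfaces, and Ben-Or's bound on connected components~\cite{benor} applies. Lower bounds for approximate algebraic computation of other functions were proved by Cucker and Grigoriev~\cite{cg}.

\begin{theorem}\label{thm:lower}
Every algebraic computation tree for the gradient problem has nonscalar cost $\Omega(M\log\kappa)$. This holds even for a fixed utility vector with one entry $1$ and all other entries $0$.
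\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

In particular, binary utilities are as hard as real ones.

\subsection{Finite Precision and Large Corpora}\label{sec:conseq}

The linear running time does not rely on exact real arithmetic.

\begin{theorem}\label{thm:word}
Fix $c>0$. Let $\epsilon=M^{-c}$, and let all $u_i,w_i$ be fixed-point numbers with $O(\log M)$ bits. For every $K$, the gradient problem can be solved deterministically in $O(M)$ time on a word RAM with multiplication and $\Theta(\log M)$-bit words.
\end{theorem}
\begin{proof}See Appendix~\ref{app:word}.\end{proof}

With the truncation of~\cite{lyu}, the dependence on the corpus size disappears as well.

\begin{theorem}\label{thm:trunc}
Fix $\lambda,c>0$. If $K\ge2$, $\epsilon=K^{-c}$ and $w_i\ge\lambda$ for all $i$, the gradient problem can be solved in $O(K)$ time, where zero entries of the output are omitted.
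\end{theorem}
\begin{proof}See Appendix~\ref{app:trunc}.\end{proof}

\section{Conclusion}

The nonscalar complexity of a data importance gradient for an additive utility is $\Theta(M\log\kappa)$, and inverse-polynomial accuracy is reached in linear time for every retrieval depth. When additions are counted too, a factor $\log\kappa$ remains between our bounds. The results are asymptotic and matter when $K$ grows. We have not optimized constants or run experiments. The projected source-level method of~\cite{lyu} uses the gradients studied here and inherits the speedup. Exact source-level gradients and non-additive utilities are not covered.

\appendix

\section{Exact Gradient Calculation with Product Trees}\label{app:exact}

We write $x$ for a variable weight vector and $w$ for the input. Let $C_t$ be the number of sampled points among $d_1,\dots,d_t$. A sampled point $d_t$ is in the top $K$ exactly when $C_{t-1}<K$. Hence
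\begin{equation}\label{eq:f}
f(x):=K\tilde U(x)=\sum_{t=1}^M u_tx_t\Pr\nolimits_x[C_{t-1}<K].
\end{equation}
We need two standard tools. A \textit{program} is a straight-line program over $\mathbb C$ with additions, subtractions, multiplications and constants. Simulating it over $\mathbb R$ changes both cost measures by a constant factor.

\begin{lemma}[Baur and Strassen~\cite{bs}]\label{lem:bs}
Given a program for a polynomial in $n$ variables, reverse-mode differentiation evaluates all its first partial derivatives. Time and nonscalar cost each grow by at most a constant factor and an additive $O(n)$.
\end{lemma}

\begin{lemma}\label{lem:tree}
Let $r\ge2$. The product modulo $z^r$ of $n$ matrices of size $2\times2$, whose entries have degree at most one in $z$, has a program with time $O(n\log^2r)$ and nonscalar cost $O(n\log r)$.
\end{lemma}
\begin{proof}
Multiply in a balanced tree. At height $j$ there are $O(n/2^j)$ products of polynomials with at most $d_j=\min\{2^j,r\}$ coefficients. By the FFT, each takes time $O(d_j\log d_j)$ and $O(d_j)$ nonscalar multiplications. The levels $j\le\log r$ contribute $O(nj)$ time and $O(n)$ nonscalar cost each. The later levels form geometric series with sums $O(n\log r)$ and $O(n)$.
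\end{proof}

\begin{definition}{(\textbf{Interval Polynomials})}
Let $p_i(z)=1-x_i+x_iz$. For an interval $I$ of ranks, let
\[
P_I(z)=\prod_{i\in I}p_i(z),\qquad A_I(z)=\sum_{t\in I}u_tx_t\prod_{i\in I,\ i<t}p_i(z).
\]
\end{definition}
With the factors in increasing order of $i$, we have
\begin{equation}\label{eq:mat}
\prod_{i\in I}\begin{pmatrix}p_i(z)&u_ix_i\\0&1\end{pmatrix}=\begin{pmatrix}P_I(z)&A_I(z)\\0&1\end{pmatrix}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $[z^j]$ for the coefficient of $z^j$. By~\eqref{eq:f}, $f=\sum_{j<K}[z^j]A_{[1,M]}$. For a second formula, let $A'$ be the upper right entry of
\[
\prod_{i=1}^M\begin{pmatrix}x_i+(1-x_i)z&u_ix_i\\0&z\end{pmatrix}.
\]
Then $A'=\sum_tu_tx_t\,\mathbb E_x[z^{M-1-C_{t-1}}]$. The exponent is below $M-K$ exactly when $C_{t-1}\ge K$, so
\[
f=\sum_tu_tx_t-\sum_{j<M-K}[z^j]A'.
\]
One of the two formulas needs only a product modulo $z^r$. Apply Lemmas~\ref{lem:tree} and~\ref{lem:bs} to it and divide by $K$.
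\end{proof}

\section{$\epsilon$-approximation Algorithm with Cost Independent of $K$}\label{app:approx}

Let $\ell\le M^{1/20}$. We assume that $M$ exceeds a large absolute constant, since Theorem~\ref{thm:exact} handles the other cases. Set
\[
L=\lceil\ln(M^3/\epsilon)\rceil,\qquad r=\lceil5\ell\rceil+25,\qquad \delta=\epsilon M^{-5}.
\]
Let $\eta\in(M^{-1/4}/2,M^{-1/4}]$ and $J\in[M/\delta,2M/\delta)$ be powers of two. Then
\begin{equation}\label{eq:par}
L=O(M^{1/20}\log M),\qquad r+\log J=O(L),\qquad (4\eta)^r\le M^{-r/5}\le\delta .
\end{equation}
We replace $f$ by a polynomial $f_1$, and then by a polynomial $f_2$ that has a short program. All discrete choices below are made from the input $w$ and stay fixed as $x$ varies.

\subsection{The Window and the Frequencies}

Let $\mu_t=\sum_{i\le t}w_i$ and $v_t=\sum_{i\le t}w_i(1-w_i)$. Let $t_0$ be the largest $t\in\{0,\dots,M\}$ with $\mu_t\le K$, and put $v=v_{t_0}$. Let $D$ be the least power of two with
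\begin{equation}\label{eq:D}
D^2\ge L(4v+14D).
\end{equation}
In particular $D\ge14L$.

\begin{definition}{(\textbf{Head and Window})}
Let $a$ be the largest $t$ with $\mu_t\le K-D$, or $0$ if there is none. Let $b$ be the smallest $t$ with $\mu_t\ge K+D$, or $M$ if there is none. The head is $H=[1,a]$ and the window is $W=[a+1,b]$.
\end{definition}

We have $a\le t_0\le b$. If $W\ne\emptyset$, then $|\mu_t-K|\le D+1$ for $a\le t\le b$, because no weight exceeds one. So in all cases
\begin{equation}\label{eq:mass}
v_b-v_a\le\mu_b-\mu_a\le3D.
\end{equation}
Since $D/2$ violates~\eqref{eq:D}, we get $D^2/4<L(4v+7D)\le L(4v_a+19D)$. Therefore
\begin{equation}\label{eq:Dsize}
D=O\big(L+\sqrt{Lv_a}\big)=O\big(\sqrt{ML}\big).
\end{equation}

Let $q=8D$, and write the $q$th roots of unity as $\zeta=e^{2\pi\mathrm ik/q}$ with $-q/2<k\le q/2$. Let $Z$ consist of those with $8v_ak^2\le Lq^2$. Since $4|k|/q\le|\zeta-1|\le8|k|/q$,
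\begin{equation}\label{eq:Z}
v_a|\zeta-1|^2\le8L\quad(\zeta\in Z),\qquad v_a|\zeta-1|^2>2L\quad(\zeta\notin Z).
\end{equation}
Moreover $|Z|=O(L)$. Indeed, if $v_a\le L$, then $q=O(L)$ by~\eqref{eq:Dsize}. Otherwise $q=O(\sqrt{Lv_a})$, and $\zeta\in Z$ forces $|k|=O(L)$. Define
\begin{equation}\label{eq:f1}
c_\zeta=\frac1q\sum_{j=K-4D}^{K-1}\zeta^{-j},\qquad
f_1(x)=\sum_{t\le a}u_tx_t+\sum_{\zeta\in Z}c_\zeta P_H(\zeta)A_W(\zeta),
\end{equation}
and note that $|c_\zeta|\le1$.

\begin{lemma}\label{lem:f1}
For every $i$, $|\partial_if(w)-\partial_if_1(w)|\le\epsilon/2$.
\end{lemma}
\begin{proof}
Both polynomials are multilinear in $x$. It therefore suffices to prove $|f(x)-f_1(x)|\le\epsilon/4$ whenever $x$ is obtained from $w$ by setting one coordinate to $0$ or $1$. Fix such an $x$. For $t\le b$, the mean of $C_t$ is within $1$ of $\mu_t$, and its variance is at most $v_b\le v+3D$. Bernstein's inequality and~\eqref{eq:D} give
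\begin{equation}\label{eq:bern}
\Pr\nolimits_x\big[|C_t-\mu_t|\ge D\big]
\le2\exp\Big(-\frac{(D-1)^2}{2(v+3D)+2(D-1)/3}\Big)
\le2\exp\Big(-\frac{D^2}{4v+14D}\Big)\le2e^{-L}.
\end{equation}
We compare the factors that multiply $u_tx_t$ in~\eqref{eq:f} and in~\eqref{eq:f1}.

(1) $t\le a$. The factor in $f_1$ is $1$. The difference is at most $\Pr_x[C_a\ge K]\le2e^{-L}$.

(2) $t>b$. The factor in $f_1$ is $0$. The difference is at most $\Pr_x[C_b<K]\le2e^{-L}$.

(3) $t\in W$. The function $\psi(j)=\sum_{\zeta^q=1}c_\zeta\zeta^j$ takes only the values $0$ and $1$ on the integers. It equals $\mathbb I\{j<K\}$ for $K-4D\le j<K+4D$. Since $|\mu_{t-1}-K|\le D+1$, inequality~\eqref{eq:bern} shows that $\Pr_x[C_{t-1}<K]$ is within $2e^{-L}$ of
\[
\mathbb E_x\psi(C_{t-1})=\sum_{\zeta^q=1}c_\zeta\prod_{j<t}p_j(\zeta).
\]
The factor in $f_1$ is this sum restricted to $Z$. We have $|p_j(\zeta)|^2=1-x_j(1-x_j)|\zeta-1|^2$. By~\eqref{eq:Z}, each omitted term thus has modulus at most $\exp(-(v_a-\frac14)|\zeta-1|^2/2)\le2e^{-L}$.

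Summing over $t$ gives $|f(x)-f_1(x)|\le2M(q+1)e^{-L}\le2(q+1)\epsilon/M^2\le\epsilon/4$.
\end{proof}

\subsection{Short Expansions for the Window and the Head}

Let $\Delta=\{x\in\mathbb C^M:\max_i|x_i-w_i|\le M^{-2}\}$. The estimates in this subsection are uniform in $x\in\Delta$ and $\zeta\in Z$. We have $|p_i(\zeta)|\le1+2M^{-2}$. So every product of factors $p_i(\zeta)$ with distinct indices has modulus at most $1+O(1/M)\le2$.

\header{The window} Scan $W$ from left to right. Start a new block whenever adding the next point would make the $w$-weight of the current block exceed $\eta$. Every block is a single point or has weight at most $\eta$, and two consecutive blocks together have weight above $\eta$. By~\eqref{eq:mass} there are $O(D/\eta)$ blocks $I_1,I_2,\dots$, and
\begin{equation}\label{eq:AW}
A_W=\sum_jA_{I_j}\prod_{k<j}P_{I_k}.
\end{equation}
For each block $I$, expand $P_I$ and $A_I$ in $y=z-1$, so that $p_i=1+x_iy$. Let $\tilde P_I,\tilde A_I$ be the truncations modulo $y^r$. Define $\tilde A_W(\zeta)$ by substituting their values at $y=\zeta-1$ into~\eqref{eq:AW}.

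A single point causes no truncation error. In any other block, $\sum_{i\in I}|x_i|\le\eta+1/M\le2\eta$. The coefficients of $y^k$ in $P_I$ and $A_I$ then have modulus at most $(2\eta)^k$. As $|y|\le2$, either truncation error is at most $\sum_{k\ge r}(4\eta)^k\le2\delta$.

The sum~\eqref{eq:AW} has at most $M$ terms. Each term has one factor of modulus $O(1)$ and fewer than $M$ factors of modulus at most $1+O(1/M)$, both before and after truncation. Replacing the factors one at a time gives
\begin{equation}\label{eq:errW}
|\tilde A_W(\zeta)-A_W(\zeta)|=O(M^2\delta),\qquad|\tilde A_W(\zeta)|=O(M).
\end{equation}

\header{The head} Let $\bar w_i=\min\{w_i,1-w_i\}$. Call $i\in H$ \textit{exceptional} if $8L\bar w_i^2>\eta^2v_a$. If $v_a=0$, no point is exceptional. In general $\sum_{i\in H}\bar w_i\le2v_a$, so there are $O(\sqrt{Lv_a}/\eta)$ exceptional points.

Split the other points of $H$ into $H_+$, where $w_i\le1/2$, and $H_-$, where $w_i>1/2$. Put $\bar x_i=x_i$ on $H_+$ and $\bar x_i=1-x_i$ on $H_-$, and let $y_\pm=\zeta^{\pm1}-1$. Then
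\begin{equation}\label{eq:PH}
P_H(\zeta)=\zeta^{|H_-|}\,E_+E_-\prod_{i\text{ exceptional}}p_i(\zeta),\qquad E_\pm=\prod_{i\in H_\pm}(1+\bar x_iy_\pm).
\end{equation}
Define
\[
S_k^\pm=\sum_{i\in H_\pm}\bar x_i^k,\qquad
X_\pm=\sum_{k=1}^{r-1}\frac{(-1)^{k-1}}kS_k^\pm y_\pm^k,\qquad
\tilde E_\pm=\Big(1+\frac{X_\pm}J\Big)^J.
\]
Let $\tilde P_H(\zeta)$ be the expression~\eqref{eq:PH} with $\tilde E_\pm$ in place of $E_\pm$.

For $i\in H_\pm$, inequality~\eqref{eq:Z} gives $\bar w_i|y_\pm|\le\eta$, and hence $|\bar x_iy_\pm|\le2\eta$. Thus $|X_\pm|\le M$. By~\eqref{eq:par}, $X_\pm$ is within $M\delta$ of $\sum_{i\in H_\pm}\ln(1+\bar x_iy_\pm)$, with principal logarithms. Also
\[
J\ln(1+X_\pm/J)=X_\pm+O(M^2/J)=X_\pm+O(M\delta).
\]
It follows that $\tilde E_\pm=E_\pm(1+O(M\delta))$, and so
\begin{equation}\label{eq:errH}
|\tilde P_H(\zeta)-P_H(\zeta)|=O(M\delta).
\end{equation}

\subsection{Correctness and Time Complexity}

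Algorithm~\ref{alg} differentiates the polynomial
\[
f_2(x)=\sum_{t\le a}u_tx_t+\sum_{\zeta\in Z}c_\zeta\tilde P_H(\zeta)\tilde A_W(\zeta).
\]

\begin{algorithm}[ht]
\caption{$\epsilon$-approximation of the gradient}\label{alg}
\begin{algorithmic}[1]
\REQUIRE utilities $u$ and weights $w$ in rank order; $K$; $\epsilon$
\ENSURE $\hat G_1,\dots,\hat G_M$
\STATE From $w$, find $D,a,b,Z$, the constants $c_\zeta$ for $\zeta\in Z$, the blocks, and $H_\pm$.
\STATE At $x=w$, compute the coefficients of $\tilde P_I,\tilde A_I$ for every block $I$.
\STATE Compute $\prod_{i\in H_\pm}(1+\bar x_iy)\bmod y^r$, and obtain $S_1^\pm,\dots,S_{r-1}^\pm$ by Newton's identities.
\STATE For each $\zeta\in Z$, compute $\tilde A_W(\zeta)$ and $\tilde P_H(\zeta)$. Assemble $f_2(w)$.
\STATE Differentiate Steps 2--4 in reverse mode and return $\operatorname{Re}\nabla f_2(w)/K$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
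By~\eqref{eq:errW}, \eqref{eq:errH} and $|Z|=O(L)$, we have $|f_2-f_1|=O(LM^2\delta)$ on $\Delta$. Cauchy's estimate in coordinate $i$ gives
\[
|\partial_if_2(w)-\partial_if_1(w)|=O(LM^4\delta)=O(\epsilon L/M)\le\epsilon/2 .
\]
Together with Lemma~\ref{lem:f1}, this shows that the output has error at most $\epsilon/K\le\epsilon$.

Step 1 takes time $O(M+qL)=O(M)$. The products in Steps 2 and 3 involve disjoint sets of points. By~\eqref{eq:mat} and Lemma~\ref{lem:tree}, they take time $O(M\log^2r)$ and nonscalar cost $O(M\log r)$ in total. Newton's identities take $O(r^2)=o(M)$ operations.

For each $\zeta$, Step 4 spends $O(r)$ operations per block, $O(1)$ per exceptional point, and $O(r+\log J)$ on $\tilde E_\pm$ by repeated squaring. Over all $\zeta\in Z$ this is
\[
O\big(Lr\sqrt{ML}/\eta\big)=O(M^{3/4}L^{5/2})=O(M^{7/8}\log^{5/2}M)=o(M).
\]
The sum over $t\le a$ takes $O(M)$ operations. Lemma~\ref{lem:bs} covers Step 5, and $r=O(2+\ell)$ completes the proof.
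\end{proof}

\section{A Matching Lower Bound at Every Precision}\label{app:lower}

We use Ben-Or's theorem in the form in which linear operations are free.

\begin{lemma}[Ben-Or~\cite{benor}; see {\cite[Chapter 11]{bcs}}]\label{lem:benor}
Suppose that an algebraic computation tree decides membership in $Y\subseteq\mathbb R^n$ with at most $T$ nonscalar multiplications, divisions and comparisons on every path. Then $Y$ has at most $2^{O(T+n)}$ connected components.
\end{lemma}

If $\kappa$ is below an absolute constant, Theorem~\ref{thm:lower} follows from the cost of the $M$ outputs. So let $\kappa$ be large. Then $M\ge2(\kappa-2)$ is large too. Set
\[
s=\lfloor\kappa/8\rfloor,\qquad m=\lfloor M/(2s)\rfloor,\qquad n=ms.
\]
The definition of $\kappa$ gives
\begin{equation}\label{eq:lpar}
s+1\le\min\{K,M-K\},\quad s\le M/8,\quad m\ge4,\quad M/4\le n\le M/2,\quad\epsilon\le M^{-6s-4}.
\end{equation}

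\subsection{A Map with Many Stable Zeros}

For $1\le j\le s$, let $\theta_j=j/M^2$ and $\xi_j=\theta_j/(1+\theta_j)$. Define
\[
R(z)=\prod_{j=1}^s(1+\theta_jz),\qquad\alpha(z)=R(z)^{1-m}\bmod z^{s+1},
\]
where the power is a formal power series. We have $m\sum_j\theta_j\le ns/M^2\le1/2$. The absolute values of the coefficients of $R^{1-m}$ therefore sum to $\prod_j(1-\theta_j)^{1-m}\le2$. The constant coefficient is $1$, so every coefficient of $\alpha$ lies in $[-1,1]$. For $x\in[0,1]^n$ let
\begin{equation}
\Phi_i(x)=[z^s]\ \alpha(z)\prod_{l\ne i}(1-x_l+x_lz),\qquad i=1,\dots,n.
\end{equation}

\begin{definition}{(\textbf{Balanced Vector})}
A vector $x\in[0,1]^n$ is balanced if each of $\xi_1,\dots,\xi_s$ occurs exactly $m$ times among its coordinates.
\end{definition}
Concatenating $m$ permutations of $(\xi_1,\dots,\xi_s)$ shows that there are at least $(s!)^m\ge(s/e)^n$ balanced vectors. Let $\sigma=M^{-2s-2}/4$. The $\xi_j$ lie in $[M^{-2}/2,1/2]$ and differ pairwise by at least $M^{-2}/4>\sigma$. Hence the closed $\ell_\infty$-ball of radius $\sigma$ around a balanced vector lies in $[0,1]^n$ and contains no other balanced vector.

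\begin{lemma}\label{lem:zeros}
If $x$ is balanced, then $\Phi(x)=0$, and $\|\Phi(x+h)\|_\infty\ge M^{-4s-2}/8$ whenever $\|h\|_\infty=\sigma$.
\end{lemma}
\begin{proof}
Note that $1-\xi_j+\xi_jz=(1-\xi_j)(1+\theta_jz)$. If $x_i=\xi_j$, then $\Phi_i(x)$ is thus a multiple of $[z^s]\,R(z)/(1+\theta_jz)$. This quotient is a polynomial of degree $s-1$, so $\Phi_i(x)=0$.

Next we compute the Jacobian $\Phi'(x)$. Its diagonal is zero. For $k\ne i$ with $x_i=\xi_j$ and $x_k=\xi_{j'}$,
\[
\partial_k\Phi_i(x)=\gamma_{jj'}\,[z^s]\frac{(z-1)R(z)}{(1+\theta_jz)(1+\theta_{j'}z)},
\qquad\gamma_{jj'}=\prod_{l\ne i,k}(1-x_l)\ge\frac12 .
\]
If $j'\ne j$, the fraction is a polynomial of degree $s-1$, and the entry vanishes. If $j'=j$, the fraction is $g(z)/(1+\theta_jz)$, where $g(z)=(z-1)\prod_{l\ne j}(1+\theta_lz)$ has degree $s$. Its coefficient of $z^s$ is $(-\theta_j)^sg(-1/\theta_j)$. The entry is then
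\[
\beta_j=\gamma_{jj}(1+\theta_j)\prod_{l\ne j}(\theta_l-\theta_j),\qquad|\beta_j|\ge\tfrac12M^{-2(s-1)}\ge2M^{-2s}.
\]
After equal coordinates are grouped, $\Phi'(x)$ is block diagonal with $m\times m$ blocks $\beta_j(\mathbf1\mathbf1^\top-I)$. The inverse of $\mathbf1\mathbf1^\top-I$ is $\mathbf1\mathbf1^\top/(m-1)-I$, whose absolute row sums are at most $2$. Therefore $\|\Phi'(x)h\|_\infty\ge M^{-2s}\|h\|_\infty$.

On $[0,1]^n$, the product in the definition of $\Phi_i$ is a probability generating function, so $|\Phi_i|\le1$. Since $\Phi_i$ is multilinear, its second partial derivatives there are at most $4$ in absolute value. Taylor's theorem gives, for $\|h\|_\infty=\sigma$,
\[
\|\Phi(x+h)\|_\infty\ge M^{-2s}\sigma-2M^2\sigma^2=M^{-4s-2}/8.\qedhere
\]
\end{proof}

\subsection{Evaluating the Map with Two Gradients}

\begin{lemma}\label{lem:red}
For $x\in[0,1]^n$, two calls to an algorithm for the gradient problem, together with linear operations, give a vector $\hat\Phi(x)$ with
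\[
\|\hat\Phi(x)-\Phi(x)\|_\infty\le\tau:=2M^{-4s-3}.
\]
Both calls use the same fixed binary utility vector, which has a single nonzero entry.
\end{lemma}
\begin{proof}
We first express $\alpha$ through two generating functions of independent samples. Let
\[
Q_0(z)=\prod_{l=1}^s(z+2l),\qquad Q_1(z)=Q_0(z)+M^{-s}\alpha(z).
\]
At $z=-1,-3,\dots,-(2s+1)$, the values of $Q_0$ are nonzero integers of alternating sign, and $|\alpha(z)|\le(2s+2)^s<M^s$. So $Q_1$ alternates in sign at these points as well. It has degree at most $s$, and hence exactly $s$ roots, all negative. For $\nu\in\{0,1\}$ we can therefore write
\[
Q_\nu(z)=Q_\nu(1)\prod_{l=1}^s(1-\pi_{\nu l}+\pi_{\nu l}z),\qquad 0<\pi_{\nu l}<1,
\]
where $|Q_\nu(1)|\le(2s+1)^s+1\le M^s$. These constants do not depend on $x$. Put
\[
\Gamma_{\nu i}(x)=[z^s]\prod_{l=1}^s(1-\pi_{\nu l}+\pi_{\nu l}z)\prod_{l\ne i}(1-x_l+x_lz).
\]
Since $\alpha=M^s(Q_1-Q_0)$,
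\begin{equation}\label{eq:comb}
\Phi_i=M^s\big(Q_1(1)\Gamma_{1i}-Q_0(1)\Gamma_{0i}\big).
\end{equation}

For each $\nu$, form a corpus whose weights, in rank order, begin with
\[
\begin{array}{ll}
\underbrace{1,\dots,1}_{K-1-s},\ x_1,\dots,x_n,\ \pi_{\nu1},\dots,\pi_{\nu s},\ 1&\text{if }K\le M/2,\\[5mm]
\underbrace{1,\dots,1}_{K-n},\ 1-x_1,\dots,1-x_n,\ 1-\pi_{\nu1},\dots,1-\pi_{\nu s},\ 1&\text{if }K>M/2.
\end{array}
\]
These lists have $K+n$ and $K+s+1$ entries, respectively. By~\eqref{eq:lpar} they are well defined and have length at most $M$. Fill the remaining ranks with points of weight zero. The last listed point is the \textit{target}. It has utility $1$, and all other points have utility $0$.

By~\eqref{eq:f}, $K\tilde U$ is the probability that fewer than $K$ points before the target are sampled. Consider the point associated with $x_i$. The derivative of $K\tilde U$ with respect to its weight is minus the probability that exactly $K-1$ of the other points before the target are sampled. In the first case, this means that exactly $s$ of the other $n+s-1$ points of the two middle groups are present. In the second case, exactly $s$ of them are absent. In both cases the gradient entry is $-\Gamma_{\nu i}(x)/K$.

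Substituting the two approximate gradients into~\eqref{eq:comb} gives an error of at most $2M^{2s}K\epsilon$. By~\eqref{eq:lpar}, this is at most $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a tree solves the gradient problem with nonscalar cost $T$. By Lemma~\ref{lem:red}, membership in
\[
Y=\{x\in[0,1]^n:\|\hat\Phi(x)\|_\infty\le\tau\}
\]
can be decided with nonscalar cost $2T+O(n)$. By Lemma~\ref{lem:zeros}, $Y$ contains every balanced vector. Every $x\in Y$ satisfies $\|\Phi(x)\|_\infty\le2\tau<M^{-4s-2}/8$, because $M>32$. So $Y$ misses the boundary of the $\ell_\infty$-ball of radius $\sigma$ around each balanced vector. Distinct balanced vectors thus lie in distinct components of $Y$. Lemma~\ref{lem:benor} gives
\[
n\log(s/e)=O(T+n).
\]
Since $\kappa$ is large, $s=\lfloor\kappa/8\rfloor$ and $n\ge M/4$, we conclude that $T=\Omega(M\log\kappa)$.
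\end{proof}

\section{Remaining Proofs and Details}

\subsection{Details of Theorem~\ref{thm:word}}\label{app:word}

Run Algorithm~\ref{alg} with error $\epsilon/2$. Constants in this proof may depend on $c$. Now $r=O(1)$, $L=O(\log M)$ and $J=M^{O(1)}$. All tests in Step 1 compare fixed-point numbers with $O(\log M)$ bits and are carried out exactly. The roots of unity and the $c_\zeta$ can be computed to $O(\log M)$ bits in $q\log^{O(1)}M=o(M)$ time. As $r$ is constant, we form the truncated products from left to right, without the FFT. This gives a program for $f_2$ with $O(M)$ gates. It remains to bound the effect of rounding.

\header{Perturbed values stay bounded} We claim that there is a constant $C$ with the following property. If complex errors of modulus at most $M^{-C}$ are added to all inputs, constants and gate results, every value has modulus at most $M^C$.

Consider first the computation of the block values, the exceptional factors, the $X_\pm$ and $\sum_{t\le a}u_tx_t$. In a partial product of factors $1+x_iy$, the coefficient of $y^k$ is a running sum of inputs times coefficients of $y^{k-1}$. The coefficients of $\tilde A_I$ are running sums of $u_tx_t$ times such coefficients. Newton's identities and the evaluations at $\zeta$ have constant size. So this part has $O(1)$ layers, each consisting of binary products or running sums of $O(M)$ terms. Its values, and the factor by which it amplifies errors, are bounded by a fixed power of $M$.

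The rest of the program consists of sums with $O(M)$ terms, products with $O(M)$ factors, and the repeated squarings. In each product, a constant number of factors have modulus $O(M)$ and the others have modulus at most $1+O(1/M)$. Each chain of $\log J$ squarings starts at modulus at most $1+O(1/J)$, because $|\tilde E_\pm|=O(1)$. These bounds persist under the perturbation if $C$ is large enough. Since $(1+O(1/M))^{O(M)}$ and $(1+O(1/J))^J$ are $O(1)$, the claim follows.

\header{Rounding in both passes} Each gate value is a polynomial in the vector $e$ of added errors. By the claim and Cauchy's estimates, its first and second partial derivatives are $M^{O(1)}$ for $\|e\|_\infty\le M^{-C}/2$.

A forward pass with $p$ fractional bits is an exact evaluation at some $e$ with $\|e\|_\infty=O(2^{-p})$. An exact reverse pass on the stored values computes the first derivatives of the output at this $e$. All its values are thus $M^{O(1)}$, and its result is within $2^{-p}M^{O(1)}$ of $\nabla f_2(w)$. The reverse pass is linear in its own intermediate values. A rounding error that it makes at a gate $g$ reaches an earlier gate $g'$ multiplied by the derivative of the value of $g$ with respect to the error at $g'$. This factor is again $M^{O(1)}$.

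The total rounding error is therefore $2^{-p}M^{O(1)}$, which is at most $\epsilon/2$ for some $p=O(\log M)$. Every number occupies $O(1)$ words, and every operation takes constant time.\qed

\subsection{Details of Theorem~\ref{thm:trunc}}\label{app:trunc}

Let $B=\min\{M,\lceil(2K+1+8\ln(2/\epsilon))/\lambda\rceil\}$. Solve the problem on $d_1,\dots,d_B$ with error $\epsilon/2$, and use $0$ for all other entries. We have $K\le B=O(K)$ and $\log(2/\epsilon)/\log B\le c+1$, so Theorem~\ref{thm:main} gives time $O(K)$.

To bound the truncation error, assume $B<M$ and fix $i$. The derivative $G_i$ is the expected marginal contribution of $d_i$ to a sample of the other points. The number of sampled points in $\{d_1,\dots,d_B\}\setminus\{d_i\}$ has mean $\mu\ge2K+8\ln(2/\epsilon)$. By the Chernoff bound, it is below $K$ with probability at most $e^{-\mu/8}\le\epsilon/2$.

Outside this event, the top $K$ lie among the first $B$ points with or without $d_i$, so truncation does not change the marginal contribution. On this event, if $i\le B$, truncation omits at most the utility of one displaced point, divided by $K$. If $i>B$, it replaces a number in $[-1/K,1/K]$ by $0$. The truncation error is thus at most $\epsilon/2$.\qed

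\end{document}
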